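\documentclass[11pt,a4paper,DIV=12]{scrartcl}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[british]{babel}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\dist}{\mathbf{d}}
\newcommand{\GL}{\operatorname{GL}(\RR,d)}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\title{A short proof of the central limit theorem for strongly irreducible stochastic exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
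\maketitle

\begin{abstract}
We give a short, self-contained proof of the strong law of large numbers and the central limit theorem for $\log\norm{X_t}$ and $\log\norm{yX_t}$, where $X$ is an invertible stochastic exponential of a matrix-valued L\'evy process. The assumptions are strong irreducibility and a second logarithmic moment on a unit time interval. The main step is to count how often two trajectories are at a given distance from each other. No gap between Lyapunov exponents and no deviation estimate is needed. The limiting variance vanishes exactly when $e^{-ct}X_t$ stays in a compact group for some constant $c$.
\end{abstract}

\section{Introduction}

Consider a L\'evy process $L=(L_t)_{t\ge0}$ in $\RR^{d\times d}$ whose jumps satisfy
\begin{equation}\label{eq:nonsingular}
\det(\Id+\Delta L_t)\neq0,\qquad t\ge0,
\end{equation}
and let $X$ be its stochastic exponential, defined by
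\[
dX_t=X_{t-}\,dL_t,\qquad X_0=\Id.
\]
Then $X$ is a continuous-time analogue of a product of i.i.d.\ invertible matrices. The main theorem of Behme and Mentemeier \cite[Thm.~3.20]{BM} is a strong law of large numbers (SLLN) and a central limit theorem (CLT) for $\log\norm{X_t}$ and $\log\norm{yX_t}$, $\norm y=1$. It assumes that the group $G_X$ generated by $X$ is unbounded and strongly irreducible, and that
\begin{equation}\label{eq:moment}
\EE\Big[\sup_{0\le s\le1}(\log M(X_s))^2\Big]<\infty,\qquad\text{where } M(g):=\max\{\norm g,\norm{g^{-1}}\}.
\end{equation}
The proof in \cite{BM} interpolates between integer times, so the difficulty lies in the discrete-time CLT of Benoist and Quint \cite{BQ}, which is quoted there.

We prove the theorem without quoting any result on products of random matrices. The idea is as follows. Let $X$ move two points of a suitable compact set in a projective space. With a probability that is bounded below, their distance drops to half its initial value within a bounded time and never exceeds this level again. The distance therefore spends a bounded expected time in each dyadic interval. At distance $2^{-j}$, a matrix $g$ changes the logarithmic norms of the two points by amounts that differ by at most $\log(1+2^{1-j}M(g)^{2d})$. The sum of these bounds over $j$ is of order $(1+\log M(g))^2$, which is integrable by \eqref{eq:moment}. This gives a bounded solution of the Poisson equation, and the martingale CLT applies.

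\subsection*{Related works}

In discrete time the SLLN for the norm is due to Furstenberg and Kesten \cite{FK}. For strongly irreducible products, the CLT under an exponential moment goes back to Le Page \cite{LP} and Guivarc'h and Raugi \cite{GR}; see \cite{BL}. Barrientos and Malicet \cite{BaM} keep the exponential moment and replace irreducibility by simplicity of the top Lyapunov exponent.

We know of three approaches under a second moment. Benoist and Quint \cite{BQ} solve the Poisson equation by proving that a stationary measure is log-regular. For this they establish a Baum--Katz theorem for martingales and deviation estimates for cocycles, and they invoke the simplicity of the top Lyapunov exponent for proximal actions. Cuny, Dedecker and Jan \cite{CDJ}, building on \cite{Jan}, compare the increments along two trajectories. They use a complete convergence estimate for the exponential contraction of the distance \cite[Lemma~6]{CDJ}, and note that the decay rates of \cite{Jan} combined with the Maxwell--Woodroofe theorem also suffice. P\'eneau \cite{Pen1,Pen2} treats proximal products by constructing pivotal times, a method which also reaches much weaker moment conditions.

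Our argument is closest to \cite{CDJ}. For proximal products in discrete time, Proposition~\ref{prop:sum} below is contained in \cite[Prop.~3]{CDJ}. The simplification is that we deduce it from transience alone, by the textbook bound for the number of visits of a Markov chain in terms of its escape probability. The speed of contraction never enters, and so the Lyapunov gap and the deviation estimates both drop out.

The other ingredients are classical, and we include their short proofs. Lemma~\ref{lem:proper} and the martingale in Lemma~\ref{lem:max} are Furstenberg's \cite{Fur}, and Lemma~\ref{lem:max} is a uniform version of a comparison found in \cite[Ch.~III]{BL}. The use of an exterior power to dispense with proximality follows \cite[Lemma~4.13]{BQ}. The martingale approximation is Gordin's \cite{Gor}. The compactness statement that ends our discussion of the variance is a case of \cite[Thm.~2]{PV}.

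\subsection*{Main results and structure of the paper}

Section~\ref{sec:prelim} fixes notation and states the general facts that we quote. In Section~\ref{sec:limit} we first prove the transience property, Proposition~\ref{prop:transience}, which needs strong irreducibility but no moments. Theorem~\ref{thm:main} then gives the SLLN and the CLT under strong irreducibility and \eqref{eq:moment}.

One point of \cite[Thm.~3.20]{BM} needs care. Positivity of the variance is asserted there for unbounded $G_X$. This is true if ``unbounded'' is understood modulo scalars, as in \cite{BQ}, but it fails in the literal sense; see Remark~\ref{rem:unbounded}. Theorem~\ref{thm:main} determines exactly when the variance is positive. The results of \cite{BM} on entries, rates of convergence and determinants are not treated here.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We use Euclidean norms and the associated operator norms. Another choice changes $\log\norm{X_t}$, $\log\norm{yX_t}$ and $\log M(X_t)$ by bounded amounts only. For an invertible matrix $g$, a unit row vector $x$ and a unit column vector $v$, put $x\cdot g:=xg/\norm{xg}$ and $g\cdot v:=gv/\norm{gv}$.

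Points of the projective space $P(\VV)$ of a Euclidean space $\VV$ are represented by unit vectors. The angular distance is $\dist(w,w'):=\norm{w\wedge w'}\le1$, the product being taken in $\wedge^2\VV$. For a suitable choice of signs, $\norm{w-w'}\le2\dist(w,w')$.

The exterior power $a\mapsto\wedge^ka$ is multiplicative and satisfies $\norm{\wedge^ka}\le\norm a^k$. It vanishes exactly when $a$ has rank less than $k$, and it has rank one when $a$ has rank $k$.

\subsection{Supports and subgroups}

Under \eqref{eq:nonsingular}, $X$ is a left L\'evy process in $\GL$, see \cite[Prop.~2.4]{BeL}. That is, $X$ is c\`adl\`ag, $X_0=\Id$, and, with $X_{s,t}:=X_s^{-1}X_t$, the process $(X_{s,s+t})_{t\ge0}$ is a copy of $X$ independent of $\cF_s:=\sigma(X_u:u\le s)$. Nothing else about $L$ will be used.

Let $\mu_t$ be the law of $X_t$ on $\GL$. The set
\[
T:=\bigcup_{t\ge0}\supp\mu_t
\]
is a semigroup containing $\Id$, and $G_X$ is the smallest closed subgroup of $\GL$ containing $T$. It is \emph{strongly irreducible} if it permutes no finite non-empty family of non-zero proper subspaces of $\RR^d$. Passing to annihilators shows that it does not matter whether $G_X$ acts on rows or on columns. The stabiliser of a finite family of subspaces is a closed group, so a family permuted by $T$ is permuted by $G_X$.

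\subsection{Two general facts}

Besides Doob's maximal inequality and Birkhoff's ergodic theorem, we use the following.
\begin{enumerate}
\item[(F1)] Let $g_1,g_2,\dots$ be i.i.d.\ random continuous maps of a compact metric space into itself, and let $W_n:=g_n(W_{n-1})$ with $W_0$ independent of the maps. The law of $W_0$ can be chosen so that $(W_{n-1},g_n)_{n\ge1}$ is stationary and ergodic. Any extreme point of the non-empty compact convex set of stationary laws will do; see \cite[Sect.~I.2]{Kif}.
\item[(F2)] If $(\xi_n)_{n\ge1}$ is a stationary ergodic sequence of martingale differences with $\sigma^2:=\EE[\xi_1^2]<\infty$, then $n^{-1/2}(\xi_1+\dots+\xi_n)$ converges in law to $\mathcal N(0,\sigma^2)$; see \cite{Bil}. Here $\mathcal N(0,0)$ is the point mass at $0$.
\end{enumerate}

\section{Limit theorems for the norm and the one-point motion}\label{sec:limit}

From now on we assume \eqref{eq:nonsingular} and that $G_X$ is strongly irreducible. Moments are not needed before Section~\ref{sec:moment}.

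\subsection{The geometric assumption}

Strong irreducibility provides an invariant measure that does not charge hyperplanes.

\begin{lemma}\label{lem:proper}
For each unit column vector $v_0$ there is a probability measure $\nu$ on the closure of $T\cdot v_0$ such that $\int\PP(X_t\cdot v\in\cdot\,)\,\nu(dv)=\nu$ for all $t\ge0$. It gives mass zero to every proper subspace, and
\[
\omega(\varepsilon):=\sup_{\norm x=1}\nu\{v:|xv|\le\varepsilon\}\to0,\qquad\varepsilon\downarrow0.
\]
\end{lemma}

\begin{proof}
The kernels $\PP(X_t\cdot v\in\cdot\,)$ form a semigroup that preserves continuous functions on the sphere. Hence any weak limit point $\nu$ of $\frac1n\int_0^n\PP(X_t\cdot v_0\in\cdot\,)\,dt$ is invariant.

Let $k$ be the least dimension of a subspace of positive mass. Distinct $k$-dimensional subspaces meet in null sets, so their masses have a maximum $\alpha$, attained on a finite family $\mathcal V$. For $V\in\mathcal V$ we have $\alpha=\nu(V)=\EE[\nu(X_t^{-1}V)]$, whence $X_t^{-1}V\in\mathcal V$ a.s. Thus $T$ permutes $\mathcal V$, which forces $k=d$.

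If $\omega$ did not tend to $0$, there would be $\delta>0$, $\varepsilon_n\to0$ and unit vectors $x_n\to x$ with $\nu\{v:|x_nv|\le\varepsilon_n\}\ge\delta$. Then $\nu\{v:|xv|\le\varepsilon\}\ge\delta$ for all $\varepsilon>0$, and $\nu$ would charge a hyperplane.
\end{proof}

It follows that a fixed vector keeps up with the norm at all times.

\begin{lemma}\label{lem:max}
With the supremum taken over all row vectors and all $d\times d$ matrices $a$ of norm one,
\[
\beta(\varepsilon):=\sup_a\PP\big(\norm{aX_t}<\varepsilon\norm{X_t}\text{ for some }t\ge0\big)\to0,\qquad\varepsilon\downarrow0.
\]
\end{lemma}

\begin{proof}
For a matrix $a$ of norm one, choose a unit row $u$ with $\norm{ua}=1$. Then $\norm{aX_t}\ge\norm{uaX_t}$, so it suffices to consider a unit row $x$. Fix a measure $\nu$ as in Lemma~\ref{lem:proper} and $\varepsilon>0$ with $\omega(\varepsilon)<1$. Since $X_t=X_sX_{s,t}$ and $\nu$ is invariant,
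\[
U_t:=\nu\{v:|xX_tv|\le\varepsilon\norm{X_tv}\}
\]
is a non-negative martingale, and $U_0\le\omega(\varepsilon)$.

Suppose that $\norm{xX_t}<\varepsilon^2\norm{X_t}$, and choose a unit row $u$ with $\norm{uX_t}=\norm{X_t}$. For all $v$ outside a set of $\nu$-measure at most $\omega(\varepsilon)$ we have $\norm{X_tv}\ge|uX_tv|>\varepsilon\norm{X_t}$, and hence $|xX_tv|<\varepsilon\norm{X_tv}$. So $U_t\ge1-\omega(\varepsilon)$. By right-continuity of $X$ only rational $t$ need to be considered, and Doob's inequality gives $\beta(\varepsilon^2)\le\omega(\varepsilon)/(1-\omega(\varepsilon))$.
\end{proof}

\subsection{Transience of the two-point motion}

Let $\Gamma$ be the closure of $\{cg:c>0,\ g\in T\}$ in $\RR^{d\times d}$, which is again a semigroup. Let $r$ be the least rank of a non-zero element of $\Gamma$. The set $\Gamma_r$ of elements of $\Gamma$ with rank $r$ and norm one is compact. Put
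\[
\VV:=\wedge^r\RR^d,\qquad \hat a:=\wedge^ra.
\]
For $a\in\Gamma_r$ the matrix $\hat a$ has rank one, so its row space is a point $w(a)\in P(\VV)$, which depends continuously on $a$. Our state space is the compact set
\[
\Lambda:=\{w(a):a\in\Gamma_r\}.
\]
We write $w\cdot g$ for $w\cdot\hat g$. Since $w(a)\cdot g=w(ag/\norm{ag})$ for $g\in T$, the set $\Lambda$ is $T$-invariant. If $T$ contains a proximal matrix, then $r=1$ and all hats can be dropped.

\begin{lemma}\label{lem:compare}
There is $\kappa>0$ such that
\[
\kappa\norm{ab}\le\norm{w(a)\hat b}^{1/r}\le\norm b\qquad\text{for all }a\in\Gamma_r,\ b\in\Gamma.
\]
\end{lemma}

\begin{proof}
Let $\kappa$ be the minimum of $\norm{\hat h}^{1/r}$ over all $h\in\Gamma$ of norm one. It is positive by compactness and the choice of $r$. Write $\hat a=uw(a)$ with a column $u$, so that $\norm u=\norm{\hat a}\le1$. As $ab\in\Gamma$, we get $\kappa^r\norm{ab}^r\le\norm{\hat a\hat b}\le\norm{w(a)\hat b}\le\norm b^r$.
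\end{proof}

The next proposition is the key step. A single matrix from $T$ brings two points very close together, and Lemma~\ref{lem:max} keeps them close for ever with probability at least $1/2$.

\begin{proposition}\label{prop:transience}
There are $m\in\NN$ and $p>0$ such that for all $w,w'\in\Lambda$
\begin{equation}\label{eq:escape}
\PP\Big(\dist(w\cdot X_t,w'\cdot X_t)\le\tfrac12\dist(w,w')\text{ for all }t\ge m\Big)\ge p.
\end{equation}
Consequently, for each $j\ge0$, the number $N_j$ of integers $n\ge0$ with $\dist(w\cdot X_n,w'\cdot X_n)\in(2^{-j-1},2^{-j}]$ satisfies $\EE[N_j]\le m/p$.
\end{proposition}

\begin{proof}
We may assume $r<d$, as otherwise $\Lambda$ is a single point. For $g\in\GL$,
\begin{equation}\label{eq:contraction}
\dist(w\cdot g,w'\cdot g)\le\theta(w,w';g)\,\dist(w,w'),\qquad\text{where }\theta(w,w';g):=\frac{\norm{\wedge^2\hat g}}{\norm{w\hat g}\,\norm{w'\hat g}}.
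\end{equation}
Fix $\varepsilon>0$ with $\beta(\varepsilon)\le1/4$ and put $B:=(\kappa\varepsilon)^{-2r}$. Since $\norm{\wedge^2\hat g}\le\norm g^{2r}$, Lemmas~\ref{lem:max} and~\ref{lem:compare} give
\begin{equation}\label{eq:stay}
\PP\big(\theta(w,w';X_t)\le B\text{ for all }t\ge0\big)\ge\tfrac12,\qquad w,w'\in\Lambda.
\end{equation}

Next we show that $\inf_{g\in T}\theta(w,w';g)=0$ for $w=w(a)$, $w'=w(a')$. Take $a_0\in\Gamma_r$ and a unit vector $v_0$ in its column space. By Lemma~\ref{lem:proper}, the orbit $T\cdot v_0$ is not contained in the union of the two proper subspaces $\{v:av=0\}$ and $\{v:a'v=0\}$. Hence for some $h\in T$ the matrix $b:=ha_0\in\Gamma$ satisfies $ab\ne0$ and $a'b\ne0$. By Lemma~\ref{lem:compare}, $w\hat b$ and $w'\hat b$ are non-zero, whereas $\wedge^2\hat b=0$ because $\hat b$ has rank one. Now $b$ is a limit of positive multiples of matrices $g_n\in T$, and $\theta$ is unchanged by scalar factors. So $\theta(w,w';g_n)\to0$.

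Thus for each pair in $\Lambda^2$ there are $s\ge0$ and $g\in\supp\mu_s$ at which $\theta<1/(2B)$. By continuity this inequality persists on the product of a neighbourhood of the pair and a neighbourhood of $g$, and the latter has positive $\mu_s$-measure. Covering $\Lambda^2$ by finitely many neighbourhoods, we find $m\in\NN$ and $p>0$ such that every pair $(w,w')$ admits a deterministic time $s\le m$ with
\[
\PP\big(\theta(w,w';X_s)<1/(2B)\big)\ge2p.
\]
Conditionally on $\cF_s$, apply \eqref{eq:stay} to the pair $(w\cdot X_s,w'\cdot X_s)$ and the process $(X_{s,s+t})_{t\ge0}$. In view of \eqref{eq:contraction} this proves \eqref{eq:escape}.

Finally, $(w\cdot X_n,w'\cdot X_n)_{n\ge0}$ is a Markov chain on $\Lambda^2$. On $\{N_j>km\}$, apply \eqref{eq:escape} at the time of the $(km+1)$-th visit of the distance to $(2^{-j-1},2^{-j}]$. With conditional probability at least $p$, no visit occurs $m$ or more steps later, and then $N_j\le(k+1)m$. Hence $\PP(N_j>km)\le(1-p)^k$ for all $k\ge0$, and $\EE[N_j]\le m/p$.
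\end{proof}

\subsection{The moment condition}\label{sec:moment}

For $w\in P(\VV)$ and $g\in\GL$ put $\rho(w,g):=\frac1r\log\norm{w\hat g}$. Then
\begin{equation}\label{eq:cocycle}
\rho(w,gh)=\rho(w,g)+\rho(w\cdot g,h),\qquad|\rho(w,g)|\le\log M(g).
\end{equation}

\begin{proposition}\label{prop:sum}
If $\EE[(\log M(X_1))^2]<\infty$, then
\[
C_0:=\sup_{w,w'\in\Lambda}\ \sum_{n\ge0}\EE\big|\rho(w\cdot X_n,X_{n,n+1})-\rho(w'\cdot X_n,X_{n,n+1})\big|<\infty.
\]
\end{proposition}

\begin{proof}
For unit vectors $w,w'$ we have $\norm{w\hat g}/\norm{w'\hat g}\le1+\norm{w-w'}\,\norm{\hat g}\,\norm{\hat g^{-1}}$. By symmetry,
\[
|\rho(w,g)-\rho(w',g)|\le\log\big(1+2M(g)^{2r}\dist(w,w')\big).
\]
Put $A:=2M(X_1)^{2r}\ge2$ and $\varphi(\delta):=\EE[\log(1+\delta A)]$. The function $\varphi$ is increasing and $\varphi(0)=0$. Since $X_{n,n+1}$ is independent of $X_n$, the sum in question is at most
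\[
\EE\sum_{n\ge0}\varphi\big(\dist(w\cdot X_n,w'\cdot X_n)\big)\le\sum_{j\ge0}\varphi(2^{-j})\,\EE[N_j]\le\frac mp\,\EE\sum_{j\ge0}\log(1+2^{-j}A).
\]
In the last sum at most $1+\log_2A$ terms have $2^{-j}A\ge1$, and each of them is at most $\log(2A)$. The remaining terms add up to at most $2$. As $\log A$ is square-integrable, the expectation is finite.
\end{proof}

\subsection{The strong law of large numbers and the central limit theorem}

\begin{theorem}\label{thm:main}
Let $X$ be the stochastic exponential of a L\'evy process in $\RR^{d\times d}$ satisfying \eqref{eq:nonsingular}. Suppose that $G_X$ is strongly irreducible and that \eqref{eq:moment} holds.
\begin{enumerate}
\item[(a)] There are $\lambda\in\RR$ and $\sigma^2\in[0,\infty)$ such that, for $F(g)=\norm g$ and for $F(g)=\norm{yg}$ with any unit vector $y$,
\[
\frac1t\log F(X_t)\to\lambda\quad\text{a.s.}\qquad\text{and}\qquad\frac{\log F(X_t)-t\lambda}{\sqrt t}\overset d\to\mathcal N(0,\sigma^2),\qquad t\to\infty.
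\]
\item[(b)] We have $\sigma^2=0$ if and only if there are $c\in\RR$ and a compact subgroup $K$ of $\GL$ such that $e^{-ct}X_t\in K$ a.s.\ for all $t\ge0$. In particular, $\sigma^2>0$ if $G_X$ is unbounded modulo scalars, that is, if $\sup_{g\in G_X}\norm g\norm{g^{-1}}=\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:unbounded}
Unboundedness of $G_X$ in $\GL$ does not imply $\sigma^2>0$. Take $d=2$ and
\[
L_t=t\begin{pmatrix}1&-2\pi\\2\pi&1\end{pmatrix}.
\]
Then $X_t$ is $e^t$ times the rotation by the angle $2\pi t$. The group $G_X$ is unbounded and transitive on lines, but $\log\norm{X_t}=t$. Moreover $X_n=e^n\Id$, so the integer skeleton need not inherit strong irreducibility. For this reason the geometric arguments above were carried out in continuous time.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By (F1) there is a $\Lambda$-valued random variable $W_0$, independent of $X$, such that with $W_n:=W_0\cdot X_n$ the sequence $(W_{n-1},X_{n-1,n})_{n\ge1}$ is stationary and ergodic. Let $P$ be the transition operator of the chain $(W_n)$, and put
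\[
f(w):=\EE[\rho(w,X_1)],\qquad\lambda:=\EE[f(W_0)].
\]
The function $f$ is bounded, $P^nf(w)=\EE[\rho(w\cdot X_n,X_{n,n+1})]$, and $\EE[P^nf(W_0)]=\lambda$. Integrating over $w'$ in Proposition~\ref{prop:sum} therefore gives $\sum_n|P^nf(w)-\lambda|\le C_0$ on $\Lambda$. So
\[
\psi:=\sum_{n\ge0}(P^nf-\lambda)\qquad\text{satisfies}\qquad|\psi|\le C_0,\quad\psi-P\psi=f-\lambda.
\]
Consequently
\[
\xi_n:=\rho(W_{n-1},X_{n-1,n})-\lambda+\psi(W_n)-\psi(W_{n-1}),\qquad n\ge1,
\]
are stationary, ergodic, square-integrable martingale differences for the filtration $\sigma(W_0)\vee\cF_n$. Put $\sigma^2:=\EE[\xi_1^2]$ and $S_n:=\xi_1+\dots+\xi_n$. By \eqref{eq:cocycle},
\begin{equation}\label{eq:gordin}
|\rho(W_0,X_n)-n\lambda-S_n|\le2C_0.
\end{equation}

By Lemma~\ref{lem:max}, $\inf_t\norm{aX_t}/\norm{X_t}>0$ a.s.\ for each fixed row vector or matrix $a$ of norm one. Apply this to $y$ and, conditionally on $W_0$, to a matrix $a\in\Gamma_r$ with $w(a)=W_0$. Together with Lemma~\ref{lem:compare} it yields, for both choices of $F$,
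\[
\sup_{t\ge0}|\log F(X_t)-\rho(W_0,X_t)|<\infty\quad\text{a.s.}
\]
For $n\le t\le n+1$, \eqref{eq:cocycle} gives
\[
|\rho(W_0,X_t)-\rho(W_0,X_n)|\le\eta_n:=\sup_{0\le s\le1}\log M(X_{n,n+s}).
\]
The $\eta_n$ are identically distributed and square-integrable, so, as in \cite{BM}, the Borel--Cantelli lemma gives $\eta_n=o(\sqrt n)$ a.s. Altogether,
\[
\log F(X_t)=t\lambda+S_{\lfloor t\rfloor}+o(\sqrt t)\quad\text{a.s.}
\]
The SLLN now follows from Birkhoff's theorem and the CLT from (F2).
\end{proof}

\subsection{Positivity of the variance}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
If $e^{-ct}X_t$ stays in a compact group $K$, then $\log\norm{X_t}-ct$ is bounded, so $\lambda=c$ and $\sigma^2=0$. In this case $G_X$ consists of positive multiples of elements of $K$ and is bounded modulo scalars.

Conversely, let $\sigma^2=0$. Put $\tilde X_t:=e^{-\lambda t}X_t$ and consider the semigroup $H:=\bigcup_{t\ge0}e^{-\lambda t}\supp\mu_t\subset\Gamma$. Like $T$, it has no invariant subspace other than $\{0\}$ and $\RR^d$. We show that it lies in a compact group.

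\emph{Step 1: $H$ is bounded and bounded away from $0$.} We have $S_n=0$ a.s. By \eqref{eq:gordin} and Fubini's theorem there is $w=w(a)\in\Lambda$ with $|\rho(w,X_n)-n\lambda|\le2C_0$ a.s.\ for all $n$. Choose $R$ with $\PP(\eta_0\le R)>0$. For $t\ge0$, the event $\{\log M(X_{t,\lceil t\rceil})\le R\}$ has positive probability, and on it \eqref{eq:cocycle} gives
\[
|\rho(w,\tilde X_t)|=|\rho(w,X_t)-t\lambda|\le C:=2C_0+R+|\lambda|\quad\text{a.s.}
\]
The event is independent of $X_t$, so this bound holds with probability one. By continuity $|\rho(w,h)|\le C$ for all $h\in H$, and Lemma~\ref{lem:compare} yields $\norm h\ge e^{-C}$ and $\norm{ah}\le e^C/\kappa$. The rows $x$ for which $xH$ is bounded form an $H$-invariant subspace containing the rows of $a$. This subspace is $\RR^d$, so $H$ is bounded.

\emph{Step 2: some non-zero orbit of $H$ lies on an ellipsoid.} Let $Q$ be a limit point of the bounded sequence $\frac1n\int_0^n\EE[\tilde X_t\tilde X_t^\top]\,dt$. Then $Q$ is positive semidefinite and $\trace Q\ge e^{-2C}$. Applying the map $A\mapsto\EE[\tilde X_sA\tilde X_s^\top]$ shifts the range of integration by $s$, so $Q$ is fixed by this map. Thus $q(x):=xQx^\top$ satisfies
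\begin{equation}\label{eq:q}
\EE[q(x\tilde X_s)]=q(x),\qquad x\in\RR^d,\ s\ge0.
\end{equation}
By \eqref{eq:q} the proper subspace $\{q=0\}$ is $H$-invariant, so $q$ is positive definite. Fix $x_0\ne0$ and let $z$ maximise $q$ on the closure of $x_0H$, a compact $H$-invariant set containing $x_0$. Then $z\ne0$ and $q(zh)\le q(z)$ for $h\in H$. Now \eqref{eq:q} forces $q(zh)=q(z)$ for all $h\in H$.

\emph{Step 3: passage to a group.} Let $\mathcal U$ be the linear span of the matrices $x^\top x$, $x\in zH$, and consider the closed subgroup
\[
K:=\big\{g\in\GL:\ g^\top\mathcal Ug=\mathcal U\text{ and }\trace(Qg^\top Ag)=\trace(QA)\text{ for all }A\in\mathcal U\big\}.
\]
The trace condition says that $q(xg)=q(x)$ for all $x\in zH$. Each $h\in H$ satisfies it by Step~2. Also $h^\top\mathcal Uh\subset\mathcal U$, with equality because $h$ is invertible. Hence $H\subset K$. Since $zH$ spans $\RR^d$ and $q$ is positive definite, the trace condition bounds $\norm g$ on $K$. As $K$ is a group, $M$ is bounded on $K$ as well, and so $K$ is compact.
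\end{proof}

\begin{remark}
All arguments remain valid for $t\in\{0,1,2,\dots\}$ when the two time averages are written as sums. They then prove the CLT of \cite[Thm.~1.1]{BQ} for products of i.i.d.\ real invertible matrices with a second logarithmic moment whose support generates a semigroup that is strongly irreducible and unbounded modulo scalars.
\end{remark}

\end{document}
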